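# On the Communication Complexity of Single-Server PIR with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Information Retrieval with Side Information (PIR-SI), a user who knows $M$ of the $K$ messages on a server retrieves $D$ messages without revealing which ones. Side information is known to reduce the download, and the schemes that achieve this correspond to locally recoverable codes. The query, however, has to describe a code, and this description can be longer than the database.

In this paper, we count the communication in both directions. Let messages have $L$ bits, let $K\to\infty$ with $M\le K/2$ and $D=o(M)$, and allow a vanishing probability of error. For uniformly random side information, provided that $M=o(K)$ or $DL=o(K)$, we show that the minimum expected communication is
$$(1+o(1))\min_{0<m\le M}\Big(m\log\frac KM+\frac{DKL}{m}\Big).$$
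In particular, for $M\ge\sqrt K$, retrieving one bit costs $(2+o(1))\sqrt{K\log(K/M)}$ bits, and this is attained with zero error. The converse covers interactive and non-linear schemes. The matching schemes are linear, perfectly private, and use one round.

We then show that the square root is caused by the randomness of the side information. If $M=o(K)$ and the user chooses how its cached indices are distributed, before knowing its demand, then $O(D\log^8K)$ uploaded bits suffice for the asymptotically optimal download.

## I. Introduction

Private Information Retrieval (PIR) was introduced by Chor *et al.* [1] as a question about communication: how many bits must be exchanged to read a database entry without revealing its index? With a single server and information-theoretic privacy, the whole database must be sent. Following Sun and Jafar [2], the information-theory community has mostly studied very long messages, for which only the download matters.

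Kadhe *et al.* [3] showed that a user who knows $M$ random messages, whose identities are hidden from the server, needs to download only $\lceil K/(M+1)\rceil$ coded messages. Multi-message versions of this PIR-SI problem were studied in [4], [5]. Kadhe, Heidarzadeh, Sprintson, and Koyluoglu [6] then related PIR-SI schemes to locally recoverable codes (LRCs) [7] and cooperative LRCs [8]. They also showed that linear schemes which hide the side information correspond to maximum distance separable (MDS) codes.

These results do not answer the original question of [1]. The query in the LRC-based schemes of [6] is a permutation of the $K$ indices, which for short messages is longer than the database. Shorter queries are easy to find (see Example 1). However, the converses in [3], [6] concern only the download, and for $M=K/2$ they give a bound of just two messages. Upload has been studied for multi-server PIR [9], but we know of no earlier upload–download tradeoff for the problem of [3].

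The closest related work is on PIR with client preprocessing, where the user stores an arbitrary function of the database. Square-root schemes based on succinct partitions and shifted sets appear in [10], [11]. The lower bounds there relate the user's storage to the server's work [11], [12], or to the communication amortized over many queries [13], [14]. For one demanded bit they are of order $K/M$. No square-root bound can hold for a single query in that model, because the user can store one server's reply from a two-server scheme (cf. [13]), and such schemes now have quasi-polylogarithmic cost [15]. A tight converse must therefore use the particular form of the side information.

**Our Contributions:** Let $U$ and $T$ be the expected upload and download in bits, and let $\lambda=\log(K/M)$. The asymptotic results below allow a vanishing probability of error.

First, we prove a converse for every finite $K$.

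- A scheme with upload $U$ and random side information obeys approximately the rate bound of a code with locality $U/(D\lambda)$, however many messages the user knows (Theorem 1). The scheme may be interactive and non-linear, and its queries may depend on the values of the known messages.

Next, we show that this converse is tight for uniformly random side information.

- Suppose that $m\le M\le K/2$, $D=o(m)$, $m=o(K)$, and $\log K=o(m\lambda)$. With upload $(1+o(1))m\lambda$, the optimal download is $(1+o(1))DKL/m$ (Theorem 3). This gives the total communication stated in the abstract, including its leading constant (Corollary 3).
- Suppose that $M/K\to p\in(0,1)$, $\log K=o(D)$, and $D=o(K)$. For every fixed integer $r\ge0$, the optimal download with upload $(r+o(1))D\lambda$ is asymptotically a fraction $(1-p^{r+1})/(r+1)$ of the database (Theorem 4). These points connect the MDS and LRC schemes of [6].

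Finally, we let the user choose the distribution of its cached indices before it knows its demand.

- For $M=o(K)$ and $D=o(M)$, the optimal download $(1+o(1))DKL/M$ is achieved with upload $O(D\log^8K)$ (Corollary 4). More generally, for $m$ as above and up to this additive term, upload can be exchanged bit for bit with the entropy deficiency of the cached set (Theorem 5).

All our schemes are perfectly private. For $D=1$ and random side information, the optimal schemes also have zero error. We do not determine the zero-error optimum in the other cases. The schemes that attain the sharp constants for random side information use exponentially long lists, so they are not computationally efficient.

## II. Preliminaries

**Notation:** We write $[K]=\{1,\dots,K\}$, $X_S=(X_i)_{i\in S}$, $(x)^+=\max\{x,0\}$, and $\lambda=\log(K/M)$. Logarithms are binary, $h$ is the binary entropy function, and $\mathrm{KL}$ is relative entropy. The law of a random set that contains each element independently with probability $p$ is $\mu_p$. In asymptotic statements $K\to\infty$, and the other parameters may depend on $K$.

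### A. Single-Server PIR with Side Information

The server stores $X=(X_1,\dots,X_K)$, where the messages are independent and uniform on $\mathbb F_2^L$. The demand index set $W$ is a uniform $D$-subset of $[K]$. The user knows $W$, $S$, and $X_S$, where $|S|=M$ and $1\le M<K-D$. We consider two models.

1. *Random side information* [3], [4], [6]. The set $S$ is a uniform $M$-subset of $[K]\setminus W$. We put $p=M/(K-D)$ and $\omega=\Delta=0$.
2. *Prefetched side information* (cf. [16]). The set $S$ is drawn independently of $W$, from a public distribution chosen by the designer. We put $p=\omega=M/K$, and call $\Delta=\log\binom KM-H(S)$ the *deficiency* of $S$.

In both models,
$$\mathbb E|W\cap S|=\omega D,\qquad \mathbb E\big|[K]\setminus(W\cup S)\big|=(1-p)(K-D).\tag{1}$$
Moreover, taking $\mu_p$ on $[K]\setminus W$,
$$\mathbb E\,\mathrm{KL}\big(P_{S\setminus W\mid W}\,\|\,\mu_p\big)\le\Delta+\log(K+1).\tag{2}$$
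This follows from $\binom nM\ge2^{nh(M/n)}/(n+1)$. In the first model take $n=K-D$. In the second, take $n=K$ and then discard the coordinates in $W$.

**Definition 1** (PIR-SI scheme). A scheme is a finite two-party protocol in which the parties send one bit at a time. It uses public randomness $R$, private randomness $R_u$ at the user, and private randomness $R_s$ at the server. The variables $(W,S,R_u)$, $X$, $R$, and $R_s$ are mutually independent, but $R_u$ may be correlated with $S$. Who speaks next, and when the protocol stops, is determined by $R$ and the bits sent so far. Let $\Pi$ be the transcript and let $V=(X,R,\Pi)$.

- The *upload* $U$ and *download* $T$ are the expected numbers of bits sent by the user and by the server.
- The *error* $\varepsilon$ is the expected fraction of the demanded messages that the user decodes incorrectly.
- The *leakage* is $\delta=I(W;V)/D$.

A sequence of schemes is *admissible* if $\varepsilon\to0$ and $\delta\to0$. Our constructions satisfy stronger requirements. We call a scheme *simple* if it has one round and no public randomness, its query is independent of $(W,X)$, and its answer consists of sums of messages. A simple scheme has $\delta=0$. We say that it *fails* if any demanded message is decoded incorrectly.

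The following facts are standard in communication complexity. Let $Z=(W,S,R,R_u)$.

**Lemma 1.** *Every scheme has the following properties.*

1. *There is a distribution $\nu$ on databases, depending only on $(R,\Pi)$, such that, for every set $E\subseteq[K]\setminus S$ determined by $Z$, the law of $X$ given $(Z,\Pi,X_{[K]\setminus E})$ is $\nu$ conditioned on agreeing with $X$ outside $E$.*
2. *$I(X;\Pi\mid Z,X_S)\le T$ and $I(S;V\mid W)\le U$.*

*Proof:* Given $Z$ and $X=x$, the probability of a partial transcript $\pi$ factors as $a_\pi(Z,x_S)\,b_\pi(R,x)$. Here $a_\pi$ indicates that the user's bits agree with its strategy, and $b_\pi$ is the probability over $R_s$ that the server's bits do. The prior on $X$ is uniform and $a_\pi$ does not depend on $x_E$. So the first claim holds with $\nu(x)$ proportional to $b_\Pi(R,x)$.

For the second claim, note that $I(S;V\mid W)=I(S;\Pi\mid W,X,R)$, and expand both informations over the bits of $\Pi$. A bit sent by the user is a function of $(Z,X_S)$ and the earlier bits. By the factorization, a bit sent by the server is independent of $Z$ given $(X,R)$ and the earlier bits. Thus only the server's bits contribute to the first information, and only the user's bits to the second. Each bit sent contributes at most one. ∎

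For a one-round scheme with a deterministic server, $\nu$ is uniform on the databases that produce the observed answer. This set is the code used in [6, Theorem 7].

### B. Locally Recoverable Codes

Let $\mathbf H$ be a binary matrix with $K$ columns, and let $\mathbf HX$ be the corresponding list of sums of messages.

**Definition 2** (Repair set). A set $\Gamma\subseteq[K]\setminus W$ *repairs* $W$ if $X_W$ is a function of $\mathbf HX$ and $X_\Gamma$.

The code with parity check matrix $\mathbf H$ has $(m,D)$-cooperative locality [8] exactly when every $D$-set has a repair set of size at most $m$. The case $D=1$ is that of an LRC [7].

Random side information contains a given $m$-subset of $[K]\setminus W$, where $m\le M$, with probability at least $2^{-\psi(m)}$. Here
$$\psi(m):=\log\frac{\binom Km}{\binom Mm}\le m\lambda+\frac{m^2}{M}\log e.\tag{3}$$
The inequality follows from
$$\sum_{i=0}^{m-1}-\ln(1-i/M)\le -M\int_0^{m/M}\ln(1-u)\,du\le m^2/M.$$
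If $M\le K/2$ and $m=o(K)$, then
$$\psi(m)\le(1+o(1))\,m\lambda.\tag{4}$$
Indeed, $\lambda\ge1$, and either $m/M\le\sqrt{m/K}$ or $\lambda\ge\frac12\log(K/m)$.

### C. A Strong Data-Processing Inequality

We need to know how much information about a set survives when random elements are added to it. The next lemma is a strong data-processing inequality in the sense of [17], and an entropic form of a classical inequality for increasing events [18, Theorem 2.38]. We include a proof for completeness.

**Lemma 2.** *Let $0<p\le x<1$, and let $A$ be any random subset of a finite set. Form $A'$ by adding each element outside $A$ independently with probability $(x-p)/(1-p)$. Then*
$$\mathrm{KL}(P_{A'}\|\mu_x)\le\frac{\log(1/x)}{\log(1/p)}\,\mathrm{KL}(P_A\|\mu_p).$$

*Proof:* First consider a single element. If it is absent from $A$ with probability $s(1-p)$, it is absent from $A'$ with probability $s(1-x)$. For $0\le y\le1-p$, put
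$$\phi(y)=ys\ln s+(1-ys)\ln\frac{1-ys}{1-y},\qquad \chi(y)=-\ln(1-y).$$
It suffices to show that $\phi/\chi$ is nondecreasing. By continuity, assume that $0<s<1/(1-p)$ and $s\ne1$. With $u=1+\frac{1-s}{s(1-y)}$, differentiation gives
$$\frac{\phi'(y)}{\chi'(y)}=s(1-y)(u-1-\ln u)=(1-s)\Big(1-\frac{\ln u}{u-1}\Big).$$
The function $\ln u/(u-1)$ is decreasing. Also, $u$ increases with $y$ if $s<1$ and decreases if $s>1$. In both cases $\phi'/\chi'$ increases with $y$. So $\phi$ is a convex function of $\chi$ that vanishes at $0$, and $\phi/\chi$ is nondecreasing.

In general, let $A_i$ and $A_i'$ be the membership indicators, and expand $\mathrm{KL}(P_{A'}\|\mu_x)$ by the chain rule. Given $A_{<i}$, the variable $A_i'$ is independent of $A'_{<i}$. By convexity, conditioning on $A_{<i}$ instead of $A'_{<i}$ can therefore only increase the $i$-th term. Apply the single-element bound to each term and sum. ∎

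## III. Converse Results for Interactive Non-Linear Schemes

In this section, we bound the download in terms of what the server would learn about $S$ if it were told $W$. Define
$$\Lambda=I(S;V\mid W)+\Delta+\log(K+1).$$
By Lemma 1 and the bound $H(S\mid W)\le\log\binom KM-\Delta$,
$$\Lambda\le\min\Big\{U+\Delta,\ \log\tbinom KM\Big\}+\log(K+1).\tag{5}$$

**Theorem 1.** *Consider any scheme, in either model, with $\alpha:=1-\omega-\varepsilon-h(\varepsilon)>0$. Let*
$$\kappa(a)=\delta+\log\frac K{K-D}+h(a)+2(1-a),\qquad c=2^{-\kappa(\alpha)/\alpha}.$$
*Then, for every $\rho\ge\frac1\alpha\Big(\frac{\Lambda}{D\log(1/p)}+\omega\Big)$,*
$$T\ge\frac{KL}{\rho+1}\left(c\,(1-p^{\rho+1})-\pi\sqrt{\frac{D(\rho+1)}K}\right).$$

The main term $K/(\rho+1)$ is the redundancy of an optimal LRC with locality $\rho$. To prove the theorem, we reveal the messages outside $S\cup W$ in a random order, and count the hidden messages that are already determined. The download bounds this count from above. Privacy bounds it from below: the demands are determined, and once most messages are revealed, the demands are hard to tell apart from the other hidden messages.

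Let $\tau_1,\dots,\tau_K$ be independent and uniform on $(p,1)$, and independent of the execution. We regard them as an unused part of $R_u$. For $p<x<1$, the hidden set at time $x$ is
$$E_x=(W\setminus S)\cup\{i\notin S\cup W:\tau_i>x\}.$$
For a set $E$ and $i\in E$, condition $\nu$ on agreeing with $X$ outside $E$, and write the entropy of the $i$-th message under this law as $L(1-g(i,E))$. Thus $g(i,E)\in[0,1]$ is a function of $(i,E,V)$ alone. Define
$$G(x)=\mathbb E\sum_{i\in E_x}g(i,E_x).$$

We need two lemmas. The first is a version of the area theorem for erasure channels [19]. Random orderings were also used to bound the rate of LRCs in [20].

**Lemma 3.** *We have $\displaystyle \frac TL\ge\int_p^1\frac{(G(x)-D)^+}{1-x}\,dx$.*

*Proof:* Order $[K]\setminus S$ by listing the indices outside $W$ by increasing $\tau_i$, followed by those in $W$. Expand $I(X;\Pi\mid Z,X_S)$ in this order, and drop the nonnegative terms belonging to $W$. By Lemma 1,
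$$\frac TL\ge\sum_{i\in[K]}\mathbb E\big[\mathbf 1_{\{i\notin S\cup W\}}\,g(i,E_{\tau_i}\cup\{i\})\big].$$
For fixed $x$, the set $E_x\cup\{i\}$ does not depend on $\tau_i$. The density of $\tau_i$ is $1/(1-p)$, and $\mathbb P(\tau_i>x)=(1-x)/(1-p)$. Hence the right side equals
$$\int_p^1\mathbb E\Big[\sum_{i\in E_x\setminus W}g(i,E_x)\Big]\frac{dx}{1-x}.$$
The expectation is nonnegative and at least $G(x)-D$. ∎

**Lemma 4.** *Under the assumptions of Theorem 1, $G(x)\ge cK(1-x)x^\rho$ whenever $p<x\le1-D/K$.*

*Proof:* Write $E=E_x$, $y=1-x$, and $r=\Lambda/(D\log(1/p))+\omega$. Let $w$ be a uniformly chosen element of $W$.

First, we show that $w$ remains uncertain given $(E,V)$. By (2),
$$\mathbb E\,\mathrm{KL}(P_{S\setminus W\mid W,V}\|\mu_p)=I(S\setminus W;V\mid W)+\mathbb E\,\mathrm{KL}(P_{S\setminus W\mid W}\|\mu_p)\le\Lambda.$$
We also have $I(W;E\mid V)\le\mathbb E\,\mathrm{KL}(P_{[K]\setminus E\mid W,V}\|\mu_x)$. Split this divergence by the chain rule. On the coordinates outside $W$, the set $[K]\setminus E$ arises from $S\setminus W$ as in Lemma 2. These coordinates contribute at most $\Lambda\log(1/x)/\log(1/p)$. The coordinates in $W$ contribute at most their cross-entropy, which by (1) equals $\omega D\log(1/x)+(1-\omega)D\log(1/y)$. Therefore
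$$I(W;E\mid V)\le D\Big(r\log\frac1x+(1-\omega)\log\frac1y\Big).$$
Listing $W$ in a uniformly random order and using subadditivity of entropy gives
$$D\,H(w\mid E,V)\ge H(W\mid E,V)+\log D!\ge D\log(K-D)-\delta D-I(W;E\mid V).$$
Hence
$$\log K-H(w\mid E,V)\le\log\frac K{K-D}+\delta+r\log\frac1x+(1-\omega)\log\frac1y.\tag{6}$$

Next, we show that $X_w$ is nearly determined. Let $a=\mathbb E[\mathbf 1_{\{w\in E\}}g(w,E)]$, and note that $\mathbb P(w\in E)=1-\omega$. The user's output is a function of $(Z,\Pi,X_S)$. So Lemma 1 and Fano's inequality give
$$L(1-\omega-a)=H(X_w\mid w,Z,\Pi,X_{[K]\setminus E})\le h(\varepsilon)+\varepsilon L.$$
Thus $a\ge\alpha$.

Finally, we compare $w$ with a uniform index that is independent of $(E,V)$. The left side of (6) is the relative entropy between the two joint laws. Apply the following randomized test to an index $i$. Output $0$ if $i\notin E$. Otherwise, output $1$ with probability $g(i,E)$ and $2$ with the remaining probability.

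For $w$, the three outputs have probabilities $\omega$, $a$, and $1-\omega-a$, and their entropy is at most $h(a)+1-a$. For the uniform index, output $1$ has probability $G(x)/K$. Output $2$ has probability at most $\mathbb E|E|/K\le y+D/K\le2y$, by (1). The data-processing inequality now gives
$$\log K-H(w\mid E,V)\ge a\log\frac K{G(x)}+(1-\omega-a)\log\frac1{2y}-h(a)-(1-a).$$
Combining this with (6),
$$a\log\frac{Ky}{G(x)}\le\kappa(a)+r\log\frac1x.$$
The function $\kappa(a)/a$ is nonincreasing, since $h$ is concave with $h(0)=0$. Dividing by $a\ge\alpha$ and using $\rho\ge r/\alpha$ completes the proof. ∎

*Proof of Theorem 1:* Lemmas 3 and 4 give
$$\frac TL\ge\int_p^1Kx^\rho\Big(c-\frac D{K(1-x)x^\rho}\Big)^+dx,$$
because the integrand vanishes for $x>1-D/K$. Substitute $u=x^{\rho+1}$, so that $x^\rho\ge u$ and $1-x\ge(1-u)/(\rho+1)$. Since $c\le1$, we have $(c-z)^+\ge c-\sqrt z$ for all $z\ge0$. Hence
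$$\frac TL\ge\frac K{\rho+1}\int_{p^{\rho+1}}^1\left(c-\sqrt{\frac{D(\rho+1)}{Ku(1-u)}}\right)du.$$
The result follows from $\int_0^1du/\sqrt{u(1-u)}=\pi$. ∎

We will mostly apply Theorem 1 with a parameter $m$ such that
$$M\le K/2,\qquad D=o(m),\qquad m=o(K),\qquad \log K=o(m\lambda).\tag{7}$$

**Corollary 1.** *Assume (7). In the prefetched model, assume also that $M=o(K)$. Every admissible sequence with $\min\{U+\Delta,\log\binom KM\}\le(1+o(1))m\lambda$ has $T\ge(1-o(1))DKL/m$.*

*Proof:* We have $\alpha\to1$, $c\to1$, and $\log(1/p)=(1-o(1))\lambda$. By (5), we may take $\rho=(1+o(1))m/D$. Then $\rho\to\infty$, $p^{\rho+1}\to0$, and $D(\rho+1)/K\to0$. ∎

**Remark 1.** If we only assume that $\varepsilon\le1/5$ and $\delta=O(1)$, then $\alpha$ and $c$ stay bounded away from zero. The same proof gives $T=\Omega(DKL/m)$.

## IV. Tight Results for Random Side Information

In this section, we construct schemes that meet the converse. We begin with an example in the spirit of [10], [11].

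**Example 1.** Let $D=1$ and $K=(r+1)t$. Arrange the messages in $r+1$ rows, with columns indexed by $\mathbb Z_t$. The user picks a column $c_j$ in each row $j$. In the row of the demand, it picks the column of the demand. In any other row, it picks a random known message, or a random column if it knows none. It sends the shifts $s_j=c_j-c$ for a uniform $c\in\mathbb Z_t$. These shifts are uniform, whatever the demand. The server returns $\sum_jX_{(j,\,i+s_j)}$ for every $i\in\mathbb Z_t$. The sum with $i=c$ yields the demand if every other row meets $S$. The communication is about $(r+1)\log t+tL$ bits.

This scheme pays $\log t$ bits for each known message it uses, whereas the converse charges only $\lambda$. We now remove this gap, for any $D$.

### A. From LRCs to Schemes with Short Queries

The schemes of [6, Theorems 2 and 4] send a column permutation of a parity check matrix. We show that a much shorter list of permutations suffices, with no loss of privacy. The sampling step follows Newman's argument [21] and the likelihood encoder of channel synthesis [22].

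For a matrix $\mathbf H$, let $\theta(W)$ be the probability that a uniform $M$-subset of $[K]\setminus W$ repairs $W$.

**Theorem 2.** *Let $\mathbf H$ have $t$ rows, and suppose that $\theta(W)\ge\theta>0$ for all but a fraction $\eta$ of the $D$-sets $W$. Then there is a simple scheme for random side information that fails with probability at most $\eta$ and has*
$$U\le\log(1/\theta)+3\log K+4,\qquad T\le(t+1)L.$$

*Proof:* Call $W$ *good* if $\theta(W)\ge\theta$. For good $W$, put $\varphi(W,S)=1/\theta(W)$ if $S$ repairs $W$, and $\varphi(W,S)=0$ otherwise. For the other $W$, put $\varphi(W,S)=1$. Then $0\le\varphi\le1/\theta$, and for each $W$ the average of $\varphi(W,S)$ over $S$ is $1$.

Draw $N=\lceil4K^3/\theta\rceil$ independent uniform permutations $\pi_1,\dots,\pi_N$ of $[K]$. For a fixed disjoint pair $(W,S)$, the variables $\varphi(\pi_j(W),\pi_j(S))$ are independent with mean $1$. By the Chernoff bound,
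$$\sum_{j=1}^N\varphi(\pi_j(W),\pi_j(S))\le(1+1/K)N\tag{8}$$
except with probability at most $\exp(-N\theta/(3K^2))<3^{-K}$. There are at most $3^K$ pairs, so we can fix a list for which (8) holds for all of them. This list is part of the scheme.

*Query:* The user sends $j\in[N]$ with probability
$$\frac{\varphi(\pi_j(W),\pi_j(S))}{(1+1/K)N},$$
and sends $0$ with the remaining probability. By (8), this is well defined. It takes $\lceil\log(N+1)\rceil$ bits.

*Answer:* On query $j\ge1$, the server returns $\mathbf H_jX$, where column $i$ of $\mathbf H_j$ is column $\pi_j(i)$ of $\mathbf H$. On query $0$, it returns $X$.

*Privacy and Recoverability:* Fix $W$ and average over $S$. Each query $j\ge1$ has probability $1/((1+1/K)N)$, and query $0$ has probability $1/(K+1)$. So the query is independent of $W$, and $T\le(t+1)L$. If $j\ge1$ is sent and $\pi_j(W)$ is good, then $S$ repairs $W$ for $\mathbf H_j$. Since $W$ is uniform given the query, the scheme fails with probability at most $\eta$. ∎

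In particular, every binary linear code with $(m,D)$-cooperative locality, where $m\le M$, gives a zero-error scheme with upload at most $\psi(m)+O(\log K)$.

### B. Codes That Repair Almost Every Demand

For $D\ge2$, one partition of the messages may not suffice, because two demands can fall in the same part. We resolve these collisions by multilevel hashing, an idea due to Broder and Karlin [23].

Let $t\le K$ be an integer with $D=o(t)$. Define
$$b=(t/D)^{1/4},\qquad d_\ell=\lfloor Db^{-2\ell}\rfloor,\qquad t_\ell=\lceil tb^{-\ell}\rceil,$$
and let $\ell_*$ be the first index with $d_{\ell_*}=0$. For $\ell<\ell_*$ we have $b^\ell\le t$, so $t_\ell\le2tb^{-\ell}$. As $b\to\infty$,
$$\sum_{1\le\ell<\ell_*}t_\ell=o(t),\qquad \frac{d_\ell}{t_\ell}\le\frac Dt\,b^{-\ell}.\tag{9}$$

Given functions $f_0,\dots,f_{\ell_*-1}$ on $[K]$, call the fibers of $f_\ell$ the *buckets of level $\ell$*. Let $W_0=W$. Let $W_{\ell+1}$ consist of the elements of $W_\ell$ that share a level-$\ell$ bucket with another element of $W_\ell$.

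**Lemma 5.** *Suppose that the $f_\ell$ are independent and that $\mathbb P(f_\ell(i)=f_\ell(i'))\le1/t_\ell$ for all $i\ne i'$. For every $D$-set $W$, with probability $1-O(b^{-2})$ we have $|W_\ell|\le d_\ell$ for all $\ell\le\ell_*$. In particular, $W_{\ell_*}$ is then empty.*

*Proof:* Condition on the earlier levels, and suppose that $|W_\ell|\le d_\ell$. The expectation of $|W_{\ell+1}|$ is at most $d_\ell^2/t_\ell\le Db^{-4-3\ell}$. By Markov's inequality, $|W_{\ell+1}|>Db^{-2\ell-2}$ with probability at most $b^{-2-\ell}$. Sum over $\ell$. ∎

**Corollary 2.** *Let $t\le K$ and $D=o(t)$. There is a binary matrix for which all but an $o(1)$ fraction of the $D$-sets have a repair set of size at most*
$$D(\lceil K/t\rceil-1)+o(DK/t).$$
*Its first $t$ rows are the indicators of a balanced partition of $[K]$, and it has $o(t)$ further rows. For $D=1$ there are no exceptional sets.*

*Proof:* Let $f_\ell$ be a uniformly random partition into $t_\ell$ buckets whose sizes differ by at most one. Its collision probability is at most $(\lceil K/t_\ell\rceil-1)/(K-1)\le1/t_\ell$. By averaging, fix partitions for which the conclusion of Lemma 5 holds for all but an $o(1)$ fraction of the sets $W$. For $D=1$ it holds for all $W$. Take the indicators of all buckets as rows.

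We decode in increasing order of $\ell$. If $w\in W_\ell\setminus W_{\ell+1}$, any other demand in its level-$\ell$ bucket has already been decoded. So $X_w$ follows from the bucket sum and at most $\lceil K/t_\ell\rceil-1$ messages outside $W$. The bounds now follow from (9). ∎

### C. The Optimal Tradeoff and the Total Communication

**Theorem 3.** *Consider random side information, and let $m\le M$ be an integer satisfying (7).*

1. *There are simple schemes with $U\le(1+o(1))m\lambda$ and $T\le(1+o(1))DKL/m$ that fail with probability $o(1)$. For $D=1$ they never fail.*
2. *Every admissible sequence with $U\le(1+o(1))m\lambda$ has $T\ge(1-o(1))DKL/m$.*

*Proof:* The second part is Corollary 1. For the first, fix $\xi>0$ and take $t=\lceil(1+\xi)DK/m\rceil$. By (7), $D=o(t)$ and $t=o(K)$. For large $K$, the repair sets of Corollary 2 have size at most $m$. Apply Theorem 2 with $\theta=2^{-\psi(m)}$, use (4), and let $\xi$ tend to zero sufficiently slowly. ∎

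**Corollary 3.** *Consider random side information with $M\le K/2$ and $D=o(M)$. Suppose that $M=o(K)$ or $DL=o(K)$. The optimal total communication $U+T$ of admissible sequences is $(1+o(1))C$, where*
$$C=\begin{cases}2\sqrt{DKL\log(K/M)}, & \text{if } DKL\le M^2\log(K/M),\\[2pt] M\log(K/M)+DKL/M, & \text{otherwise.}\end{cases}$$
*It is attained by simple schemes, with zero error if $D=1$.*

*Proof:* Let $\Phi(m)=m\lambda+DKL/m$ and $m_*=\min\{M,\sqrt{DKL/\lambda}\}$, so that $C=\Phi(m_*)$. We check (7) for $m_*$. The assumptions give $m_*=o(K)$. Since $D=o(M)$ and $M\lambda\le K$, we have $D=o(m_*)$. Since $M\to\infty$ and $m_*\lambda\ge\min\{M\lambda,\sqrt K\}$, we have $\log K=o(m_*\lambda)$. Theorem 3 with $m=\lfloor m_*\rfloor$ now gives the upper bound.

For the lower bound, we may assume that $U\le C$. By passing to subsequences, we may also assume that the same case of the formula holds for all $K$. Fix $\xi>0$ and put
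$$m=\frac1\lambda\min\Big\{U,\log\tbinom KM\Big\}+\xi m_*.$$
In the first case, $m\le(2+\xi)m_*$. In the second, $m_*=M=o(K)$, so $m\le(1+\xi+o(1))M$. Thus $m$ satisfies (7), and Corollary 1 gives
$$U+T\ge(1-o(1))\Phi(m)-\xi C.$$
In the first case, $\Phi(m)\ge C$ because $m_*$ minimizes $\Phi$. In the second, $\Phi$ is decreasing on $(0,M]$, and the bound on $m$ gives $\Phi(m)\ge C/(1+\xi+o(1))$. Let $\xi\to0$. ∎

For example, a user who knows a random half of a database of $K$ bits needs $(2+o(1))\sqrt K$ bits of communication to retrieve one more bit. If the upload is free, two downloaded bits suffice [3].

### D. Between MDS Codes and LRCs

Next, we show that the factor $1-p^{\rho+1}$ in Theorem 1 is also tight.

**Theorem 4.** *Fix $p_0\in(0,1)$ and an integer $r\ge0$. Consider random side information with $M/K\to p_0$, $\log K=o(D)$, and $D=o(K)$. Among admissible sequences with $U\le(r+o(1))D\log(1/p_0)$, the optimal download is*
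$$T=(1+o(1))\,\frac{1-p_0^{\,r+1}}{r+1}\,KL.$$
*It is attained by simple schemes.*

*Proof:* The converse is Theorem 1 with $\rho=r+o(1)$.

For achievability, apply Corollary 2 with $t=\lceil K/(r+1)\rceil$. Almost every $W$ has a repair set $\Gamma_W$ of size at most $m=(r+o(1))D$. All but at most $r$ buckets of level $0$ have size $r+1$. The user already knows the sums of many of these buckets, so we compress them. Fix $\xi>0$, and replace the first $t$ rows $\mathbf H_0$ by $\mathbf B\mathbf H_0$. Here $\mathbf B$ is a uniformly random binary matrix with $\lceil(1-p_0^{r+1}+2\xi)t\rceil$ rows.

Fix such a $W$ and condition on $\Gamma_W\subseteq S$. All but $o(t)$ buckets of level $0$ have size $r+1$ and avoid $W\cup\Gamma_W$. Each of these lies in $S$ with probability $p_0^{r+1}+o(1)$, and each pair does so with probability $p_0^{2r+2}+o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ at most $(1-p_0^{r+1}+\xi)t$ buckets are not contained in $S$. The corresponding columns of $\mathbf B$ are then linearly independent with probability at least $1-2^{-\xi t}$. In that case the user recovers $\mathbf H_0X$, and hence $X_W$.

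By averaging, some fixed $\mathbf B$ makes this conditional success probability at least $1/2$ for almost every $W$. Apply Theorem 2 with $\theta=2^{-\psi(m)-1}$. By (3), the upload is at most $(r+o(1))D\log(1/p_0)$. Finally, let $\xi$ tend to zero sufficiently slowly. ∎

**Remark 2.** At $r=0$, the download is asymptotically $K-M$ messages, as for the MDS scheme. For large $r$ it is close to $K/(r+1)$ messages, as for an LRC with locality $r$. Theorem 1 depends on the upload only through $I(S;V\mid W)\le U$. So Theorems 3 and 4 remain true with this information in place of $U$, and they also give the download cost of partially hiding the side information.

## V. Tight Results for Prefetched Side Information

In the converse, the upload and the deficiency appear only through their sum. This leaves open the possibility that a structured cache can replace a long query. We show that it can, even though the cache is chosen before the demand is known.

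**Theorem 5.** *Consider prefetched side information with $M=o(K)$, and let $m\le M$ be an integer satisfying (7).*

1. *For every $\beta\in[0,1]$, there are a distribution of $S$ and a simple scheme, failing with probability $o(1)$, such that*
$$\Delta\le(1+o(1))\beta m\lambda,\qquad U\le(1+o(1))(1-\beta)m\lambda+O(D\log^8K),\qquad T\le(1+o(1))\frac{DKL}m.$$
2. *Every admissible sequence with $U+\Delta\le(1+o(1))m\lambda$ has $T\ge(1-o(1))DKL/m$.*

To prove the first part, we need a hash function with a short key that lets the user move its demands into buckets it has cached in advance. The modified key must reveal nothing about the demands. This is an approximate, information-theoretic analogue of private programming of pseudorandom functions [24]. We move the key along nearly orthogonal directions, a device also used in the Ruzsa–Szemerédi graphs of Fischer *et al.* [25].

**Lemma 6.** *Let $1\le d\le t\le K$ and $k=\lceil\log K\rceil\ge2$. There is a family of functions $f_z$ on $[K]$, with keys $z$ of $O(dk^8)$ bits and a range of size $t'\in[t,(1+1/k)t]$, whose collision probability under a uniform key is $1/t'$. There is also a random state that determines a set $Y\subseteq[K]$ and, for each $W'\subseteq[K]$ with $|W'|\le d$, a key $z'$, such that:*

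1. *$\mathbb E(|Y|-dK/t)^+\le(e^{24/k}-1)\,dK/t+\sqrt{dK/t}$.*
2. *For every fixed $W'$, the key $z'$ is uniform.*
3. *For every fixed $W'$, with probability at least $1-K^{-2}$, every $i\notin W'$ with $f_{z'}(i)\in f_{z'}(W')$ belongs to $Y$.*

*Proof:* Let $J$ be the least positive integer with $t/2^{J-1}\le2k$. Put $q_1=\lceil t/2^{J-1}\rceil$, $q_2=\dots=q_J=2$, and $t'=\prod_jq_j$. Then $J\le k$, $\sum_jq_j\le4k$, and $t\le t'\le(1+1/k)t$.

Let $n$ be the least multiple of $2q_1$ with $n\ge8dk^6$. Let $B$ be the odd number in $\{k^2,k^2+1\}$, and let $N=nB$. Put $\gamma=(2dk^5)^{-1/2}$. Fix vectors $v_1,\dots,v_K\in\{\pm1\}^n$ with
$$|\langle v_i,v_{i'}\rangle|\le\gamma n\qquad(i\ne i').$$
Such vectors exist, since by Hoeffding's inequality a random pair violates this bound with probability at most $2e^{-2k}<1/\binom K2$. Form $u_i$ from $v_i$ by appending the $k$ binary digits of $i-1$ and a final $1$. Pad $v_i$ with zeros to the same length.

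*Hash functions:* A key is $z=(z_1,\dots,z_J)$ with $z_j\in\mathbb Z_N^{n+k+1}$. It has $O(dk^8)$ bits. Define
$$F_z(i)=(\langle u_i,z_j\rangle)_{j\in[J]}\in\mathbb Z_N^J.$$
For a uniform key, the points $F_z(i)$ are uniform and pairwise independent. This is because the appended coordinates of any two vectors $u_i,u_{i'}$ contain a $2\times2$ minor equal to $\pm1$. Cut the $j$-th copy of $\mathbb Z_N$ into $q_j$ equal arcs. This divides $\mathbb Z_N^J$ into $t'$ equal boxes. Let $f_z(i)$ be the box containing $F_z(i)$.

*The set $Y$:* The state consists of a uniform key $z$ and $d$ uniform *targets* in $\mathbb Z_N^J$, all independent. For a target $c$ and a coordinate $j$, take the union of the arcs that contain a point within cyclic distance $2N/k^2$ of $c_j$. Add all points within distance $N/k^2$ of this union, and call the result $\Omega_j(c)$. Put $\Omega(c)=\prod_j\Omega_j(c)$. Let $Y$ be the set of all $i$ such that $F_z(i)\in\Omega(c)$ for some target $c$.

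The expected number of arcs in the union is at most $1+4q_j/k^2$, and these arcs are consecutive. Hence $\mathbb E|\Omega_j(c)|\le(N/q_j)(1+6q_j/k^2)$. By independence of the coordinates,
$$\mathbb E|\Omega(c)|\le e^{24/k}N^J/t'.$$
Let $Y'\subseteq Y$ consist of the $i$ whose box contains a target. Since $\Omega(c)$ contains the box of $c$, we get $\mathbb E|Y\setminus Y'|\le(e^{24/k}-1)dK/t$. Given the targets, $|Y'|$ is a sum of pairwise independent indicators, with mean and variance at most $dK/t$. This proves the first claim.

*The modified key:* Assign distinct targets $c^w$ to the elements $w\in W'$ in a fixed order. For each $w$ and $j$, let $s_{w,j}$ be the unique integer with $|s_{w,j}|\le(B-1)/2$ and
$$c^w_j-\langle u_w,z_j\rangle-s_{w,j}\,n\in\{0,\dots,n-1\}\pmod N.$$
Define
$$z'_j=z_j+\sum_{w\in W'}s_{w,j}\,v_w\pmod N.$$
For every value of $z$, the $s_{w,j}$ are independent and uniform, because the targets are. So they are independent of $z$, and $z'$ is uniform. This proves the second claim.

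*Effect on the other indices:* For $i\in[K]$ and $j\in[J]$, let
$$\zeta_{i,j}=\sum_{w\in W'\setminus\{i\}}s_{w,j}\langle u_i,v_w\rangle.$$
This is a sum of at most $d$ independent centered terms, each of absolute value at most $\gamma N/2$. By Hoeffding's inequality, $|\zeta_{i,j}|>N/k^2$ with probability at most $2e^{-4k}$. So, except with probability $2kKe^{-4k}\le K^{-2}$, we have $|\zeta_{i,j}|\le N/k^2$ for all $i$ and $j$.

Suppose that this holds. As $n\le N/k^2$, the point $F_{z'}(w)$ is within $2N/k^2$ of $c^w$ in every coordinate, for each $w\in W'$. For $i\notin W'$, the point $F_z(i)$ is within $N/k^2$ of $F_{z'}(i)$ in every coordinate. Thus $f_{z'}(i)=f_{z'}(w)$ implies $F_z(i)\in\Omega(c^w)$, and so $i\in Y$. ∎

*Proof of Theorem 5:* The second part is Corollary 1. For the first part, we begin with $\beta=1$. Fix $\xi>0$, take $t=\lceil(1+\xi)DK/m\rceil$, and define $d_\ell$, $t_\ell$, and $\ell_*$ as in Section IV-B.

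*Prefetching:* For each $\ell<\ell_*$, the user draws an independent state from Lemma 6 with parameters $(d_\ell,t_\ell)$, and keeps it as part of $R_u$. Let $Y$ be the union of the resulting sets $Y_\ell$. By (9), $\sum_\ell d_\ell K/t_\ell=(1+o(1))DK/t$. The first claim of Lemma 6, together with (9) and $DK/t\to\infty$, gives
$$\sum_\ell\mathbb E(|Y_\ell|-d_\ell K/t_\ell)^+=o(DK/t).$$
By Markov's inequality, $|Y|\le m$ with probability $1-o(1)$. In that case, let $S$ be a uniform $M$-set containing $Y$. Otherwise, let $S$ be a uniform $M$-set. Then $H(S)\ge H(S\mid Y)\ge\log\binom{K-m}{M-m}$. Hence $\Delta\le\psi(m)\le(1+o(1))m\lambda$.

*Query:* Starting with $W_0=W$, the user treats the levels in order. At level $\ell$ it computes the key $z'$ for $W'=W_\ell$, or for $W'=\emptyset$ if $|W_\ell|>d_\ell$. It sets $f_\ell=f_{z'}$, which determines $W_{\ell+1}$. It then sends all the keys. Since $\sum_\ell d_\ell=O(D)$, this takes $O(D\log^8K)$ bits.

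*Answer:* The server returns the sum of every bucket at every level. By (9), this takes at most $(1+o(1))tL$ bits.

*Privacy and Recoverability:* The state of level $\ell$ is independent of $W$ and of the earlier levels. By the second claim of Lemma 6, the keys sent are therefore independent and uniform for every $W$. This gives perfect privacy, and also shows that Lemma 5 applies.

With probability $1-o(1)$, we have $Y\subseteq S$, the conclusion of Lemma 5 holds, and the event in the third claim of Lemma 6 holds at all $O(\log K)$ levels. Each demand $w$ then lies in $W_\ell\setminus W_{\ell+1}$ for some $\ell$. The other members of its level-$\ell$ bucket are outside $W_\ell$, so they lie in $Y_\ell\subseteq S$. The user obtains $X_w$ by subtracting them from the bucket sum. Letting $\xi$ tend to zero sufficiently slowly settles the case $\beta=1$.

*General $\beta$:* Before prefetching, the user selects the scheme above with probability $\beta$. Otherwise it caches a uniform $M$-set $S$. In the latter case, a random $(M-D)$-subset of $S\setminus W$ is uniform in $[K]\setminus W$. The user can therefore run the scheme of Theorem 3 with $M-D$ and $m-D$ in place of $M$ and $m$. One extra bit, which is independent of $W$, tells the server which scheme is in use. The expected costs average, and the bound on $\Delta$ follows from concavity of entropy. ∎

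**Corollary 4.** *Consider prefetched side information with $M=o(K)$ and $D=o(M)$. Every admissible sequence has $T\ge(1-o(1))DKL/M$, whatever its upload. Simple schemes achieve $T\le(1+o(1))DKL/M$ with $U=O(D\log^8K)$ and failure probability $o(1)$.*

*Proof:* The choice $m=M$ satisfies (7), and $\log\binom KM=(1+o(1))M\lambda$. Apply Corollary 1, and Theorem 5 with $\beta=1$. ∎

**Remark 3.** Let $D=L=1$ and $M=\lfloor K/\log K\rfloor$. With random side information, the optimal communication is $(2+o(1))\sqrt{K\log\log K}$. With the same number of uncoded messages, prefetched as above, it is $O(\log^8K)$. We have not tried to optimize the exponent $8$.

## VI. Conclusion

The correspondence between PIR-SI and locally recoverable codes in [6] describes the download. We have shown that, in the regimes considered, it also governs the upload. With random side information, each unit of locality costs $\log(K/M)$ uploaded bits per demand, and neither interaction nor non-linearity lowers this price. This determines the total communication asymptotically. For $M=o(K)$, the price can instead be paid in advance by giving the cache structure, and then a polylogarithmic upload per demand suffices.

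We have not given efficient schemes with the sharp constants for random side information. We also leave open the total communication when one set of side information must serve a sequence of adaptively chosen demands.

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[3] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112, 2017.

[4] A. Heidarzadeh, B. Garcia, S. Kadhe, S. El Rouayheb, and A. Sprintson, "On the capacity of single-server multi-message private information retrieval with side information," arXiv:1807.09908, 2018.

[5] S. Li and M. Gastpar, "Single-server multi-message private information retrieval with side information," arXiv:1808.05797, 2018.

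[6] S. Kadhe, A. Heidarzadeh, A. Sprintson, and O. O. Koyluoglu, "On an equivalence between single-server PIR with side information and locally recoverable codes," arXiv:1907.00598, 2019.

[7] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, "On the locality of codeword symbols," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[8] A. S. Rawat, A. Mazumdar, and S. Vishwanath, "Cooperative local repair in distributed storage," arXiv:1409.3900, 2014.

[9] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[10] S. Patel, G. Persiano, and K. Yeo, "Private stateful information retrieval," in *ACM CCS*, 2018.

[11] H. Corrigan-Gibbs and D. Kogan, "Private information retrieval with sublinear online time," in *EUROCRYPT*, 2020.

[12] K. Yeo, "Lower bounds for (batch) PIR with private preprocessing," in *EUROCRYPT*, 2023.

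[13] Y. Ishai, E. Shi, and D. Wichs, "PIR with client-side preprocessing: Information-theoretic constructions and lower bounds," in *CRYPTO*, 2024.

[14] A. Hoover, G. Persiano, and K. Yeo, "Lower bounds for PIR with preprocessing from blackbox cryptography," arXiv:2607.06451, 2026.

[15] "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483, 2026.

[16] Y.-P. Wei, K. Banawan, and S. Ulukus, "Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 65, no. 5, 2019.

[17] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[18] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

[19] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

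[20] I. Tamo, A. Barg, and A. Frolov, "Bounds on the parameters of locally recoverable codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[21] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, 1991.

[22] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[23] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," in *ACM-SIAM SODA*, 1990.

[24] D. Boneh, K. Lewi, and D. J. Wu, "Constraining pseudorandom functions privately," in *PKC*, 2017.

[25] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *ACM STOC*, 2002.
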